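# Sample complexity of infinitely wide Bayesian transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the standard Gaussian prior, most neural networks turn into Gaussian processes (GPs) at infinite width, and so inherit the limitations of kernel methods. Transformers with a finite number $H$ of attention heads are known to have a non-Gaussian limit. It has remained open *what* this limit can learn, and *how much data* it needs as $H$ varies. We prove that its exact posterior learns every threshold circuit with $D$ hidden levels from $H^{D/(D+1)}$ examples, up to logarithms and a factor polynomial in the circuit parameters and the depth of the network. A single head suffices if the network is deep enough. For $D=1$ we prove a matching lower bound: at fixed depth, the sample complexity of $k$-bit parities is $\sqrt H$ up to powers of $k$, for all $k\le H\le 2^k$. The upper bound also separates the limit exponentially from *every* centred GP prior in cumulative log-loss.

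## 1 Introduction

A decoder-only transformer passes a sequence of token embeddings through $L$ blocks, each made of an attention layer with $H$ heads and a multilayer perceptron (MLP). We write an input $x\in\{\pm1\}^k$, $k\geq2$, as the $T=k+2$ tokens
$$
\tau_0=\texttt{BOS},\qquad \tau_t=(t,x_t)\quad(1\le t\le k),\qquad \tau_*=\texttt{EOS},
$$
where $*=k+1$ is the last position. Each of the $2k+2$ possible tokens has its own embedding in $\mathbb R^n$, which initialises the residual stream $h_t$. With $u_t=h_t/\|h_t\|$, a block computes
$$
\begin{aligned}
G^a_{st}&=d^{-1/2}\langle W^a_Qu_s,W^a_Ku_t\rangle,\qquad
A^a_{st}=\frac{e^{G^a_{st}}}{\sum_{t'\le s}e^{G^a_{st'}}}\qquad(t\le s,\ a\in[H]),\\
h'_s&=h_s+(Hd)^{-1/2}\sum_{a=1}^H W^a_OW^a_V\sum_{t\le s}A^a_{st}u_t,\\
h''_s&=h'_s+n^{-1/2}\,W_2\,\phi\big(W_1h'_s/\|h'_s\|\big),
\end{aligned}
$$
and hands $h''$ to the next block. Here $W_Q^a,W_K^a,W_V^a,(W_O^a)^\top\in\mathbb R^{d\times n}$, $W_1,W_2\in\mathbb R^{n\times n}$, and $\phi$ is Lipschitz. The output after the last block is $f(x)=\langle w,h_*\rangle/\|h_*\|$. Under the prior, all parameters are i.i.d. $\mathcal N(0,1)$. This is the usual architecture with RMS pre-normalisation, $d^{-1/2}$ attention scaling, and weight variances equal to the inverse fan-in.

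Given a dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^m$ with $y_i\in\{\pm1\}$, and the logistic function $\sigma$, the function space prior $P$ is updated to
$$
\mathrm dP(f\mid\mathcal D)=\frac1{Z(\mathcal D)}\prod_{i=1}^m\sigma(y_if(x_i))\,\mathrm dP(f).
$$
We measure performance in two ways. The first is the *cumulative log-loss* $\mathcal L(\mathcal D)=-\log Z(\mathcal D)$, which is the total loss from predicting each label given the preceding examples. The second, for a target $\chi$ and an input distribution $\mu$, is the *test error* of a label drawn from the posterior predictive:
$$
\operatorname{err}(\mathcal D)=1-\mathbb E_{x\sim\mu}\int\sigma(\chi(x)f(x))\,\mathrm dP(f\mid\mathcal D).
$$
We study both after taking $n,d\to\infty$ with $k,L,H,m$ fixed. Throughout, $c$ denotes a constant that depends only on $\phi$ and may change between lines.

## 2 The prior at infinite width

Fully connected networks converge to GPs as they widen (Neal, 1996; Lee et al., 2018; Matthews et al., 2018), which led MacKay (1998) to ask whether the limit discards the ability to learn features. Transformers also become GPs if the logits are scaled by $d^{-1}$ (Yang, 2019), or if the number of heads goes to infinity (Hron et al., 2020b). The latter authors observed that Gaussianity fails for finite $H$ under the $d^{-1/2}$ scaling. Sakai et al. (2025) identified the limit for one attention layer, and a recent preprint (arXiv:2612.43392) extends their analysis to several layers.

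For our architecture, the limit is a Markov chain of positive semidefinite (PSD) matrices indexed by pairs $\alpha=(x,s)$ of an input and a position. Define
$$
\operatorname{corr}(K)_{\alpha\alpha'}=\frac{K_{\alpha\alpha'}}{\sqrt{K_{\alpha\alpha}K_{\alpha'\alpha'}}},
\qquad \kappa(r)=\mathbb E[\phi(z)\phi(z')],
$$
where $z,z'$ are standard normal with correlation $r$. The chain starts from $K^0_{(x,s),(x',s')}=\mathbb 1\{\tau_s(x)=\tau_{s'}(x')\}$. In block $l$, put $C=\operatorname{corr}(K^{l-1})$ and draw $H$ independent centred Gaussian arrays with
$$
\operatorname{Cov}\big(G^a_{st}(x),G^a_{s't'}(x')\big)=C_{(x,s),(x',s')}\,C_{(x,t),(x',t')}.\tag{1}
$$
Let $A^a$ be the matrix of the resulting attention weights, which is block diagonal with one block per input. Then set
$$
J^l=K^{l-1}+\frac1H\sum_{a=1}^HA^aC(A^a)^\top,\qquad K^l=J^l+\kappa(\operatorname{corr}(J^l)),\tag{2}
$$
with $\kappa$ applied entrywise. Finally, draw
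$$
f\sim\mathcal N(0,\Sigma),\qquad \Sigma_{xx'}=\operatorname{corr}(K^L)_{(x,*),(x',*)}.\tag{3}
$$

**Proposition 1.** *As $n,d\to\infty$, the prior over $f$ converges weakly to the law defined by (1)–(3). For every dataset, the posterior converges weakly to the posterior under this law, and $\mathcal L(\mathcal D)$ and $\operatorname{err}(\mathcal D)$ converge to their values under it.*

We claim no novelty for Proposition 1. Its first part is a variant of the results above, and its second part follows from Hron et al. (2020a). From here on, $P$ denotes the limit. Proofs are collected in Appendix B.

## 3 The posterior at infinite width

Non-Gaussianity alone does not tell us whether a prior learns faster than a GP. Narrow bottlenecks are known to let the kernel adapt to data (Aitchison, 2020; Agrawal et al., 2020), and Lavie et al. (2026) use the Gaussian law of the logits to analyse the posterior over attention patterns in a copying task.

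Sample complexity guarantees for general targets have been obtained in other regimes. Buzaglo et al. (2024) and, for transformers, Rizvi-Martel et al. (2026) bound the prior probability of reproducing a narrow teacher, but their bounds deteriorate as the student widens. Vaintrob and Hänni (2026) obtain width-independent guarantees for fully connected networks of fixed depth, using mean-field scaling and an inverse temperature proportional to the width. Our guarantee needs no change to the prior or the likelihood.

**Assumption 1.** The target $\chi\colon\{\pm1\}^k\to\{\pm1\}$ is computed by a circuit with one output gate and $S\geq1$ hidden gates, the latter arranged in $D\ge1$ levels of sizes $S_1,\dots,S_D$. Each gate returns $\operatorname{sign}(w_0+\sum_iw_ib_i)$, where the $b_i$ are input bits or values of gates on lower levels. Each gate satisfies $\sum_{i\ge0}|w_i|\le\Lambda$, and $|w_0+\sum_iw_ib_i|\ge1$ on every input $x$. The number of blocks satisfies
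$$
L\ge1+\sum_{j=1}^D\lceil S_j/H\rceil.
$$

The condition on $L$ holds for every $H\geq1$ once $L\ge S+1$. It holds with $L=D+1$ when $H$ is at least the width of the circuit. Ordinary Boolean circuits are covered, since AND, OR and NOT are threshold gates.

**Proposition 2.** *Under Assumption 1, for every $\gamma\ge1$,*
$$
-\log P\big(\chi(x)f(x)\ge\gamma\ \text{ for all }x\big)\le c\,(kS\Lambda L)^6\,\gamma^2\,H^{\frac D{D+1}}.
$$

**Corollary 1.** *Under Assumption 1, every dataset of $m\geq 1$ examples labelled by $\chi$ satisfies*
$$
\mathcal L(\mathcal D)\le c\,(kS\Lambda L)^6\,H^{\frac D{D+1}}\log^2(em).
$$
*If the inputs are i.i.d. from any distribution $\mu$, then $\mathbb E\operatorname{err}(\mathcal D)$ is at most the same quantity divided by $m$.*

In particular, an infinitely wide transformer with *one* head and polynomial depth learns every polynomial-size circuit from polynomially many examples. With polynomially many heads, constant depth suffices for threshold circuits of constant depth and polynomial size and weights. Appendix A shows that no centred GP matches the log-loss bound.

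The proof exploits the fact that the MLPs and value projections enter (2) deterministically, while the logits stay random. The probability of shifting the logits along a product of two functions already present in the kernel has a lower bound that does not involve the width. A suitable shift makes a head attend to `BOS` exactly when a given gate fires. Saturation of the softmax then removes the remaining noise, and (2) adds the value of the gate to the kernel, where later blocks can use it.

The exponent comes from a trade-off. Put $r_0=H$, and suppose that each gate on level $j$ is assigned $r_j$ heads. Up to polynomial factors, steering these heads costs $r_jH/r_{j-1}$ nats, and the readout costs $H/r_D$. The choice $r_j=H^{1-j/(D+1)}$ equalises these costs.

Several ingredients have precedents. Huben and Morris (2023) emulate neurons by attention heads using a bias token. Friedman et al. (2023) store the outputs of different heads in separate subspaces by design, which here happens automatically. Rubin et al. (2025) use a similar trade-off in heuristic scaling arguments for feature learning.

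We have not optimised the polynomial factor. The guarantee is statistical: an efficient algorithm for the posterior predictive would learn general circuits, which is impossible under standard cryptographic assumptions (Kearns and Valiant, 1994).

## 4 Number of heads

Some dependence on $H$ is unavoidable, since $H\to\infty$ gives a GP. We now show that the exponent in Corollary 1 is exact for $D=1$. The hard targets are the parities $\chi_U(x)=\prod_{j\in U}x_j$ for $U\subseteq[k]$.

**Assumption 2.** The nonlinearity $\phi$ has continuous and bounded first and second derivatives.

Examples include GELU, SiLU and tanh.

**Proposition 3.** *Let Assumption 2 hold. Let $\mu$ be uniform, let $U$ be a uniformly random subset of $[k]$, and let $\mathcal D_m$ consist of $m$ i.i.d. examples labelled by $\chi_U$. There is a constant $c\geq1$, depending only on $\phi$, such that*
$$
1\le m\le\min\Big\{2^{k/2},\ \frac{\sqrt H}{c^Lk^2}\Big\}
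\quad\Longrightarrow\quad
\mathbb E\,\mathcal L(\mathcal D_m)\ge\frac m2
\ \text{ and }\
\mathbb E\operatorname{err}(\mathcal D_{m-1})\ge0.15.
$$

Let $m^\star$ be the least sample size at which the expected test error under uniform inputs is at most $0.1$ for every parity.

**Corollary 2.** *Let Assumption 2 hold and fix $L\ge2$. There is a constant $c_L$, depending only on $L$ and $\phi$, such that for all $k\le H\le2^k$,*
$$
c_L^{-1}k^{-2}\sqrt H\ \le\ m^\star\ \le\ c_Lk^{20}\sqrt H.
$$

Thus $m^\star=H^{1/2+o(1)}$ in this range whenever $\log H/\log k\to\infty$. At fixed depth $L\geq2$ and with $H\ge k$, parities are learnable from polynomially many examples *if and only if* the number of heads is polynomial.

Entrywise concentration of the kernel does not give Proposition 3. The likelihood can favour events of prior probability $e^{-\Theta(m)}$, and on these the entries of $\Sigma$ may move by $\sqrt{m/H}$. Summing over $m^2$ entries gives a lower bound of only $H^{1/3}$. We use this crude estimate just for the second-order part of the fluctuation. For the first-order part, we show that the contribution of a head has small variance in the direction of the labels, even after the earlier blocks have been perturbed.

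## 5 Conclusion

We showed that the standard Bayesian transformer retains the ability to learn arbitrary small circuits at infinite width, at a price set by its number of heads. For parities this price is $\sqrt H$, up to factors polynomial in the input length. We do not know whether the exponent $D/(D+1)$ is optimal for $D\ge2$. Extending the lower bound to ReLU, and finding the smallest finite width at which our bounds apply, are also left open.

## A Comparison with arbitrary Gaussian processes

Let $\mathcal D_U$ be the full truth table of $\chi_U$. By Corollary 1 and the parity circuit given in the proof of Corollary 2, the transformer has $\max_U\mathcal L(\mathcal D_U)\le k^{O(1)}$ both for $(L,H)=(2,k)$ and for $(L,H)=(k+1,1)$. No choice or scaling of a fixed kernel achieves this.

**Proposition 4.** *There is an absolute constant $c_0>0$ such that, for all large $k$, every centred GP prior on $\{\pm1\}^k$ has $\max_U\mathcal L(\mathcal D_U)\ge c_02^{k/4}$.*

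The proof converts a small log-loss into a low-dimensional linear representation. It uses two published results.

* **Gordon (1988).** If $\mathcal S$ is a closed subset of the unit sphere in $\mathbb R^N$, and $W\in\mathbb R^{r\times N}$ and $g\in\mathbb R^N$ are standard Gaussian, then $\mathbb E\min_{v\in\mathcal S}\|Wv\|\ge\sqrt{r-1}-\mathbb E\max_{v\in\mathcal S}\langle v,g\rangle$.
* **Forster (2002).** If $a_x,w_U\in\mathbb R^r$ satisfy $\chi_U(x)\langle a_x,w_U\rangle>0$ for all $x$ and $U$, then $r\ge2^{k/2}$.

## B Proofs

### B.1 Convergence

*Proof of Proposition 1.* Let $\hat K_{\alpha\alpha'}=\langle h_\alpha,h_{\alpha'}\rangle/n$. At the embedding layer, $\hat K\to K^0$ by the law of large numbers. By rotational invariance of the weights, the conditional law of the Gram matrix after a layer depends on the past only through the Gram matrix before it. By Skorokhod's representation theorem and induction, it suffices to treat one layer whose incoming Gram matrices are deterministic and converge to some $K$ with diagonal at least one. Write $C=\operatorname{corr}(K)$.

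In an attention layer, the logits of a head are $d^{-1/2}$ times a sum of $d$ i.i.d. centred arrays. These arrays have bounded fourth moments and covariance converging to (1). The central limit theorem therefore gives (1), independently across heads.

The Gram matrix of the vectors $W_V^au_\alpha$, divided by $d$, tends to $C$ in probability. Conditionally on everything except the $W_O^a$, the $n$ coordinates of $h'-h$ are thus i.i.d. centred Gaussian arrays with covariance $H^{-1}\sum_aA^aC(A^a)^\top+o_P(1)$. Their empirical covariance differs from this by $o_P(1)$, and $\langle h_\alpha,h'_{\alpha'}-h_{\alpha'}\rangle/n=O_P(n^{-1/2})$. This gives the first equation in (2).

The same argument gives the second equation, because the normalised Gram matrix of the MLP activations tends to $\kappa$ of the incoming correlations. Given the last Gram matrix, $f$ is exactly Gaussian, which gives (3).

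Proposition 1 of Hron et al. (2020a) states that weak convergence of priors implies weak convergence of posteriors when the likelihood is a fixed, bounded, continuous function of the outputs with positive integral under the limit. Our likelihood satisfies these conditions. Finally, $Z$ and $\operatorname{err}$ are expectations of bounded continuous functions under the prior and the posterior respectively. ∎

### B.2 The upper bound

For a PSD matrix $K=\Phi\Phi^\top$, let $\|g\|_K=\inf\{\|v\|:\Phi v=g\}$. Equivalently, $\|g\|_K\le r$ if and only if $gg^\top\preceq r^2K$. We need four facts.

**(F1)** We have $K^{l-1}\preceq J^l\preceq K^l$, so the norm of a fixed function does not increase along the chain. Also, if $\rho_\alpha=K_{\alpha\alpha}^{-1/2}$, then the pointwise product $\rho g$ satisfies $\|\rho g\|_{\operatorname{corr}(K)}=\|g\|_K$.

**(F2)** If $\bar g$ is the average of $A^ag$ over $r$ heads of block $l$, then $\|\bar g\|^2_{K^l}\le(H/r)\|g\|_C^2$. Indeed,
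$$
\bar g\bar g^\top\preceq\frac1r\sum_aA^agg^\top(A^a)^\top\preceq\frac Hr\|g\|_C^2\,J^l.
$$

**(F3)** The array $g(x,s)g'(x,t)$ has norm at most $\|g\|_C\|g'\|_C$ with respect to the covariance (1), since that covariance is a principal submatrix of $C\otimes C$.

**(F4)** If $G\sim\mathcal N(0,\Omega)$ and $E=-E$ is measurable, then
$$
\mathbb P(G-\Delta\in E)\ge e^{-\|\Delta\|_\Omega^2/2}\,\mathbb P(G\in E).
$$
This is the standard Gaussian shift inequality (see van der Vaart and van Zanten, 2008). It follows by averaging the Cameron–Martin density over $\pm G$ and using $\cosh\ge1$.

*Proof of Proposition 2.* By (2), all diagonal entries along the chain lie in $[1,B]$, where $B=(2+\kappa(1))L$. Put $\eta=1/(2\Lambda)$. We say that a Boolean function $b$ is *stored in $K$ at cost $\nu$* if there is a $g$ with
$$
\|g\|_K^2\le\nu,\qquad |g(x,*)-b(x)|\le\eta\quad\text{for all }x.
$$
By (F1), a stored function remains stored in all later blocks.

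Let $e_0(x,t)=\mathbb 1\{t=0\}$ and $e_*(x,t)=\mathbb 1\{t=*\}$. Both have $K^0$-norm at most one. Position $0$ attends only to itself, so its diagonal kernel entry does not depend on $x$. Hence $\rho e_0$ is a constant multiple of $e_0$, and (F1) gives
$$
\|e_0\|_C^2\le B\quad\text{in every block}.\tag{4}
$$

**Step 1: storing the inputs.** In block 1 we have $C=K^0$. By (1), each head has $2k+2$ i.i.d. standard normal variables, one per token, and $G^a_{*t}(x)$ is the variable belonging to $\tau_t(x)$.

The function $p_j(x,t)=x_j\mathbb 1\{t=j\}$ has $\|p_j\|^2_{K^0}\le2$, and $(A^ap_j)(x,*)=x_jA^a_{*j}(x)$. By (F2), all input bits are therefore stored at cost $2T^2H/r$ provided that a set of $r$ heads satisfies
$$
\Big|\frac Tr\sum_aA^a_{*j}(x)-1\Big|\le\eta\quad\text{for all }x\text{ and }j\in[k].\tag{5}
$$
Let $H_0=kT^2/\eta^2$. There are two cases.

* If $H\ge H_0$, use all heads. By symmetry $\mathbb EA^a_{*j}(x)=1/T$. Hoeffding's inequality and a union bound show that (5) fails with probability at most $2k2^ke^{-2k}\le1/2$.
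* If $H<H_0$, use one head. Then (5) holds when all its $2k+2$ variables lie in $[-\eta/4,\eta/4]$, which has probability at least $(\eta/6)^{2k+2}$.

In both cases, with probability at least $(12\Lambda)^{-(2k+2)}$, all input bits are stored in $K^1$ at cost
$$
R:=\max\{2T^2H_0,\,9B\}\le cLk^5\Lambda^2.
$$

**Step 2: allocating heads.** Define
$$
\beta=\max\{1,H/S\}^{1/(D+1)},\qquad r_j=\lfloor\beta^{D+1-j}\rfloor\quad(0\le j\le D).
$$
Then $H\ge r_0\ge\dots\ge r_D\ge1$, and
$$
\frac{r_j}{r_{j-1}}\le\frac2\beta,\qquad\frac1{r_D}\le\frac2\beta,\qquad\frac H\beta\le\sqrt S\,H^{\frac D{D+1}}.\tag{6}
$$
Starting from block 2, process the levels in order. Give each gate on level $j$ its own set of $r_j$ heads within one block, and use different blocks for different levels. If $H\ge S$, a level fits in one block because $Sr_j\le H$. If $H<S$, then $r_j=1$ and level $j$ takes $\lceil S_j/H\rceil$ blocks. Assumption 1 provides enough blocks in both cases.

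**Step 3: computing a gate.** Call a head assigned to a gate $b$ *successful* if
$$
|2A^a_{*0}(x)-1-b(x)|\le\eta\quad\text{for all }x.
$$
If all $r_j$ heads of a gate on level $j$ succeed, then that gate is stored at cost $RH/r_j$. To see this, take $g=(2/r_j)\sum_aA^ae_0-e_*$. By (F2) and (4), its norm is at most $2\sqrt{BH/r_j}+1\le3\sqrt{BH/r_j}$.

Now let $b$ be a gate on level $j$ assigned to block $l$. Condition on the earlier blocks, and suppose that (5) holds and all earlier assigned heads succeeded. The arguments of $b$ are then stored in $K^{l-1}$ at cost $RH/r_{j-1}$, by functions $g_i$ say. The function $\psi=w_0e_*+\sum_iw_ig_i$ satisfies
$$
\|\psi\|^2_{K^{l-1}}\le\Lambda^2R\frac H{r_{j-1}},\qquad b(x)\psi(x,*)\ge1-\Lambda\eta=\frac12.\tag{7}
$$
Let $M_0=\sqrt{2\log(4T2^k)}$ and $M=2M_0+\log(2T/\eta)$, so that $M^2\le ck\Lambda$. With $\rho$ computed from $K^{l-1}$, define the shift
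$$
\Delta_{st}(x)=2M\sqrt B\,(\rho\psi)(x,s)\,e_0(x,t).
$$
By (F1), (F3), (4) and (7), its squared norm is at most $4M^2B^2\Lambda^2RH/r_{j-1}$. Moreover, $b(x)\Delta_{*0}(x)\ge M$, and $\Delta_{*t}(x)=0$ for $t\ne0$.

Let $E$ be the symmetric set of arrays with $|G_{*t}(x)|\le M_0$ for all $x$ and $t$. Each logit has unit variance, so a union bound gives $\mathbb P(G^a\in E)\ge1/2$. If $G^a-\Delta\in E$, then $A^a_{*0}(x)$ is within $Te^{2M_0-M}=\eta/2$ of $(1+b(x))/2$, and the head succeeds.

The heads of a block are conditionally independent. By (F4) and (6), the negative logarithm of the conditional probability that all heads of $b$ succeed is at most
$$
r_j\Big(\log2+2M^2B^2\Lambda^2R\frac H{r_{j-1}}\Big)\le cL^3k^6\Lambda^5\frac H\beta.\tag{8}
$$

**Step 4: the readout.** Condition on the whole chain, with (5) holding and all assigned heads successful. Construct $\psi$ for the output gate as in (7), now with $\|\psi\|_{K^L}^2\le\Lambda^2RH/r_D$. With $\rho$ computed from $K^L$, let
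$$
\Delta(x)=2(\gamma+M_0)\sqrt B\,(\rho\psi)(x,*).
$$
If $\max_x|f(x)-\Delta(x)|\le M_0$, then $\chi f\ge\gamma$ everywhere. By (F4), the negative logarithm of the conditional probability of this event is at most
$$
\log2+2(\gamma+M_0)^2B\Lambda^2R\frac H{r_D}\le cL^2k^6\Lambda^4\gamma^2\frac H\beta.\tag{9}
$$
To finish, add $(2k+2)\log(12\Lambda)$ from Step 1, the bound (8) for each of the $S$ gates, and (9). The last inequality in (6) gives the claim. ∎

*Proof of Corollary 1.* On the event in Proposition 2, the likelihood is at least $\sigma(\gamma)^m\ge\exp(-me^{-\gamma})$. Taking $\gamma=\log(em)$ gives the first claim.

The second follows from a standard argument (cf. Zhang, 2006). Put $\varepsilon(f)=1-\mathbb E_{x\sim\mu}\sigma(\chi(x)f(x))$. By independence of the examples and Fubini's theorem,
$$
\mathbb E_{\mathcal D}\Big[Z(\mathcal D)\int(1-\varepsilon(f))^{-m}\,\mathrm dP(f\mid\mathcal D)\Big]=1.
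$$
Jensen's inequality and $-\log(1-\varepsilon)\ge\varepsilon$ then give $m\,\mathbb E\operatorname{err}(\mathcal D)\le\mathbb E\mathcal L(\mathcal D)$. ∎

### B.3 The lower bound

In this subsection, matrices are indexed by $[m]\times\{0,\dots,*\}$. We call the entries with both indices in $I\times\{0,\dots,*\}$ the *entries of the examples $I\subseteq[m]$*. The recursion (1)–(3) is *local*: its law on the entries of $I$ depends only on those entries. We may therefore run it on the training inputs alone.

We write $\|\cdot\|_\infty$ for the largest absolute entry, and $\mathcal K$ for the convex set of PSD matrices with diagonal at least one. For $K\in\mathcal K$, let $X=ACA^\top$ be the contribution of one head drawn according to (1) with $C=\operatorname{corr}(K)$, and let $\mathbb E_K$ be the corresponding expectation. Note that $\|X\|_\infty\le1$.

Call a map $F$ on a convex set *$\Gamma$-smooth* if at every point $K$ there is a linear map $F'(K)$ of norm at most $\Gamma$ such that, for every $\tilde K$ in the set,
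$$
\|F(\tilde K)-F(K)-F'(K)(\tilde K-K)\|\le\Gamma\|\tilde K-K\|^2.
$$
All norms here are $\|\cdot\|_\infty$ unless stated otherwise. Subdividing a segment shows that such a map is $\Gamma$-Lipschitz. Consequently, if $F$ is $\Gamma$-smooth and $F_0$ is $\Gamma_0$-smooth with $\Gamma_0\geq1$, then $F\circ F_0$ is $2\Gamma\Gamma_0^2$-smooth. Since $\mathcal K$ has nonempty interior among symmetric matrices, derivatives on $\mathcal K$ are unique and involve only the entries on which the map depends.

**Lemma 1.** *Under Assumption 2, the following maps are $c$-smooth on $\mathcal K$, with $c$ independent of $m$ and $k$:*
$$
\operatorname{corr}(K),\qquad
\mathsf M(K)=K+\kappa(\operatorname{corr}(K)),\qquad
\mathsf A(K)=K+\mathbb E_KX,\qquad
\mathbb E_K[X_\omega X_{\omega'}],
$$
*where $\omega,\omega'$ are any two entries.*

*Proof.* Each entry of $\operatorname{corr}$ is a function of at most three variables, with bounded first and second partial derivatives on $\mathcal K$. The identities $\kappa^{(j)}(r)=\mathbb E[\phi^{(j)}(z)\phi^{(j)}(z')]$ for $j=1,2$ show that $\kappa$ is $c$-smooth on $[-1,1]$. This settles the first two maps.

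Both $\mathbb E_KX_\omega$ and $\mathbb E_K[X_\omega X_{\omega'}]$ have the form
$$
\sum_{\mathbf t}\theta_{\mathbf t}(C)\,\mathbb E\pi_{\mathbf t}(G).\tag{10}
$$
Here $\mathbf t$ runs over tuples of $p\in\{2,4\}$ key positions, $\theta_{\mathbf t}$ is a product of $p/2$ entries of $C$, and $\pi_{\mathbf t}$ is a product of $p$ attention weights. We have $\sum_{\mathbf t}\pi_{\mathbf t}=1$.

Recall that $\partial A_{st}/\partial G_{st'}=A_{st}(\mathbb 1\{t=t'\}-A_{st'})$. The first partial derivatives of a degree $p$ monomial $\pi$ in the attention weights are thus signed sums of monomials of degree at most $p+1$. Over all partial derivatives, these monomials add up to $2p\pi$. By induction,
$$
\sum_{\mathbf t}\sum_{i_1,\dots,i_r}|\partial_{i_1}\cdots\partial_{i_r}\pi_{\mathbf t}|\le2^rp(p+1)\cdots(p+r-1).\tag{11}
$$

For $G\sim\mathcal N(0,\Omega+s(\tilde\Omega-\Omega))$, the Gaussian interpolation formula reads
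$$
\frac{\mathrm d}{\mathrm ds}\mathbb E\pi(G)=\frac12\sum_{i,j}(\tilde\Omega-\Omega)_{ij}\,\mathbb E\,\partial_i\partial_j\pi(G).
$$
It holds for all PSD $\Omega,\tilde\Omega$, including singular ones. Applying it twice, and using (11) with $r=2$ and $r=4$, shows that $\Omega\mapsto(\mathbb E\pi_{\mathbf t})_{\mathbf t}$ is $c$-smooth as a map into $\ell^1$.

The covariance (1) and the vector $(\theta_{\mathbf t})_{\mathbf t}$ are $c$-smooth functions of $K$. Hence (10) pairs a $c$-smooth map into the unit ball of $\ell^\infty$ with a $c$-smooth map into the unit ball of $\ell^1$. The product rule completes the proof. ∎

*Proof of Proposition 3.* We use $\Gamma\geq1$ for quantities bounded by $c^L$, which may grow from line to line. By choosing the constant in the statement large enough, we can make $\Gamma T^4m^2/H$ smaller than any fixed positive number.

Write $\mathbb E_{\mathcal D}$ for expectation over the inputs and $U$, and $\mathbb E_P$ for expectation over the prior with the data fixed. For an $m\times m$ matrix $Q$, let $q(Q)=\sum_{i,j}y_iy_jQ_{ij}$. The main task is to prove
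$$
\mathbb E_{\mathcal D}\log\mathbb E_P\,e^{q(\Sigma)/8}\le\frac{3m}{16}.\tag{12}
$$

**Step 1: moments of the labels.** Averaging $y_iy_jy_{i'}y_{j'}$ over $U$ gives the indicator that the coordinatewise product of the four inputs is the all-ones vector. At most $3m^2$ index tuples split into two equal pairs. For every other tuple, this event has probability $2^{-k}$. Therefore, if $Q$ is independent of $U$ given the inputs and $\|Q\|_\infty\le1$, then
$$
\mathbb E\,q(Q)^2\le3m^2+m^42^{-k}\le4m^2.\tag{13}
$$
The same argument for pairs gives
$$
\mathbb E\,q(Q)\le m+m(m-1)2^{-k}\le\frac{5m}4.\tag{14}
$$

**Step 2: linearisation.** Write (2) as
$$
J^l=\mathsf A(K^{l-1})+\xi^l,\qquad K^l=\mathsf M(J^l).
$$
Given the earlier blocks, $\xi^l$ is an average of $H$ i.i.d. centred copies of $X$. Let $\delta=\max_l\|\xi^l\|_\infty$. By Hoeffding's lemma, every entry of $\xi^l$ is sub-Gaussian with variance proxy $1/H$, so $\mathbb E_Pe^{H(\xi^l_\omega)^2/4}\le\sqrt2$. Summing over entries and blocks,
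$$
\mathbb E_P\,e^{H\delta^2/4}\le2Lm^2T^2.\tag{15}
$$

Let $\bar J^l,\bar K^l,\bar\Sigma$ be the matrices obtained by setting every $\xi^l$ to zero. They depend only on the inputs. By Lemma 1, $K^l$ is within $\Gamma\delta$ of $\bar K^l$, and both $J^l$ and $\mathsf A(K^{l-1})$ are within $\Gamma\delta$ of $\bar J^l$.

Let $\Psi_l$ be the map that applies $(\mathsf M\circ\mathsf A)^{L-l}\circ\mathsf M$ and then extracts the output covariance as in (3). Composing from the outside inwards multiplies the smoothness constant by at most $c$ at each stage, so $\Psi_l$ is $\Gamma$-smooth. We have the telescoping identity
$$
\Sigma-\bar\Sigma=\sum_{l=1}^L\big[\Psi_l(J^l)-\Psi_l(\mathsf A(K^{l-1}))\big].
$$
Put $\lambda^l=\Psi_l'(\bar J^l)$ and $Y_l=q(\lambda^l(\xi^l))$. Expanding both terms of each summand around $\bar J^l$ gives
$$
q(\Sigma)\le q(\bar\Sigma)+\sum_{l=1}^LY_l+\Gamma m^2\delta^2.\tag{16}
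$$
Each functional $\lambda^l_{ij}$ has norm at most $\Gamma$, does not depend on $U$, and by locality involves only the entries of the examples $\{i,j\}$.

**Step 3: the variance of one head.** Define
$$
V_l(K)=\mathbb E_K\,q(\lambda^l(X))^2=\sum_{i,j,i',j'}y_iy_jy_{i'}y_{j'}\,v_{iji'j'}(K),
$$
where $v_{iji'j'}(K)=\mathbb E_K[\lambda^l_{ij}(X)\lambda^l_{i'j'}(X)]$. By Lemma 1, each $v_{iji'j'}$ is $\Gamma$-smooth. It depends only on the entries of the examples $\{i,j,i',j'\}$.

Let $a_l=V_l(\bar K^{l-1})$. Write $V_l'(\bar K^{l-1})\Delta=\sum_\omega\zeta_\omega\Delta_\omega$, where $\omega$ runs over the entries on and above the diagonal, and let $b_l=\sum_\omega|\zeta_\omega|$. Smoothness gives
$$
V_l(K^{l-1})\le a_l+\Gamma b_l\delta+\Gamma m^4\delta^2\le a_l+\frac{b_l^2}{m^4}+\Gamma m^4\delta^2.\tag{17}
$$

By (13), $\mathbb E_{\mathcal D}a_l\le\Gamma m^2$. To bound $b_l$, let the row and column of $\omega$ belong to the examples $p$ and $p'$. Then $\zeta_\omega$ is a quartic form in $y$. Its coefficients do not depend on $U$, are bounded by $\Gamma$, and vanish unless both $p$ and $p'$ occur in the index tuple.

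* Suppose $p\ne p'$. Group the tuples by the first slots in which $p$ and $p'$ occur. This writes $\zeta_\omega$ as a sum of 12 terms $y_py_{p'}q(Q)$ with $\|Q\|_\infty\le\Gamma$. By (13), $(\mathbb E_{\mathcal D}\zeta_\omega^2)^{1/2}\le\Gamma m$. There are at most $m^2T^2$ such entries.
* Suppose $p=p'$. Group the tuples by the first slot in which $p$ occurs, and by the value in one other slot. This gives at most $4m$ terms of the same kind, so $(\mathbb E_{\mathcal D}\zeta_\omega^2)^{1/2}\le\Gamma m^2$. There are at most $mT^2$ such entries.

Minkowski's inequality yields $\mathbb E_{\mathcal D}b_l^2\le\Gamma T^4m^6$. Thus the quantity
$$
\Xi=\frac1H\sum_{l=1}^L\Big(a_l+\frac{b_l^2}{m^4}\Big),
$$
which depends only on the inputs and $U$, satisfies $\mathbb E_{\mathcal D}\Xi\le\Gamma T^4m^2/H$.

**Step 4: the exponential moment.** Given the earlier blocks, $Y_l$ is a sum of $H$ independent centred variables. Each is bounded by $\Gamma m^2/H\le1$ and has variance at most $V_l(K^{l-1})/H^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$, conditioning block by block gives
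$$
\mathbb E_P\,e^N\le1,\qquad N:=\sum_{l=1}^L\Big(Y_l-\frac{V_l(K^{l-1})}H\Big).
$$
Combining (16) and (17), and using $m^2\le H$,
$$
q(\Sigma)\le q(\bar\Sigma)+\Xi+N+\Gamma m^2\delta^2.
$$
By the Cauchy–Schwarz inequality, followed by Jensen's inequality with $\Gamma m^2\le H$,
$$
\mathbb E_P\,e^{(N+\Gamma m^2\delta^2)/8}
\le\big(\mathbb E_Pe^{N/4}\big)^{1/2}\big(\mathbb E_Pe^{\Gamma m^2\delta^2/4}\big)^{1/2}
\le\big(\mathbb E_Pe^{H\delta^2/4}\big)^{\Gamma m^2/(2H)}.
$$
Applying (14) to $\bar\Sigma$ and using (15), we obtain
$$
\mathbb E_{\mathcal D}\log\mathbb E_P\,e^{q(\Sigma)/8}\le\frac{5m}{32}+\frac{\Gamma m^2}H\big(T^4+\log(2Lm^2T^2)\big).
$$
The last term is at most $m\cdot\Gamma T^4m^2/H\le m/32$. This proves (12).

**Step 5: log-loss and test error.** Let $z_i=y_if(x_i)$. The identity $\sigma(z)\cosh(z/2)=e^{z/2}/2$ and (3) give
$$
Z(\mathcal D_m)\int\prod_{i=1}^m\cosh(z_i/2)\,\mathrm dP(f\mid\mathcal D_m)=2^{-m}\,\mathbb E_P\,e^{q(\Sigma)/8}.\tag{18}
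$$
Since $\cosh\ge1$, it follows from (12) that $\mathbb E\mathcal L(\mathcal D_m)\ge(\log2-3/16)m\ge m/2$.

For the test error, note that each $z_i$ is standard normal under the prior, and that $-\log\sigma(z)\le\log2-z/2+z^2/8$. Jensen's inequality therefore gives $\mathcal L(\mathcal D_m)\le m(\log2+1/8)$.

Let $\langle\cdot\rangle$ denote expectation over the data and over $f\sim P(\cdot\mid\mathcal D_m)$. Take logarithms in (18) and apply Jensen's inequality. By (12) and exchangeability of the examples,
$$
\langle\log\cosh(z_m/2)\rangle\le\frac18+\frac3{16}=\frac5{16}.
$$
With $t=2\sigma(z)-1$, we have $\log\cosh(z/2)=-\frac12\log(1-t^2)$, which is convex in $t$. Hence
$$
\langle\sigma(z_m)\rangle\le\tfrac12\Big(1+\sqrt{1-e^{-5/8}}\Big)<0.85.
$$
Finally, let $\mathcal D_{m-1}$ consist of the first $m-1$ examples. Then
$$
\int\sigma(z_m)\,\mathrm dP(f\mid\mathcal D_m)
=\frac{\int\sigma(z_m)^2\,\mathrm dP(f\mid\mathcal D_{m-1})}{\int\sigma(z_m)\,\mathrm dP(f\mid\mathcal D_{m-1})}
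\ge\int\sigma(z_m)\,\mathrm dP(f\mid\mathcal D_{m-1}).
$$
The right-hand side has expectation $1-\mathbb E\operatorname{err}(\mathcal D_{m-1})$, which completes the proof. ∎

*Proof of Corollary 2.* Since $H\le2^k$, Proposition 3 gives $m^\star+1>\sqrt H/(c^Lk^2)$. The error without data is $1/2$, so $m^\star\ge1$, and the lower bound follows.

For the upper bound, let $p=|U|$, and let $u=(p-\sum_{j\in U}x_j)/2$ count the negative bits in $U$. The gates $b_i=\operatorname{sign}(2u-2i+1)$ for $i\in[p]$ indicate whether $u\ge i$, and
$$
\chi_U=1+\sum_{i=1}^p(-1)^i(b_i+1).
$$
If $U=\emptyset$, add one unused gate. Assumption 1 then holds with $D=1$, $S\le k$ and $\Lambda=2k$, because $H\ge k$ and $L\ge2$. By Corollary 1, the expected error is at most $cL^6k^{18}\sqrt H\log^2(em)/m$. As $\log H\le k$, this is below $0.1$ for $m=\lfloor c_Lk^{20}\sqrt H\rfloor$ once $c_L$ is large enough. ∎

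### B.4 Gaussian processes

*Proof of Proposition 4.* Let $b=\max\{1,\max_U\mathcal L(\mathcal D_U)\}$ and $\ell=-\log\sigma$. Fix $U$, and write $z_x=\chi_U(x)f(x)$. Since $\mathbb Ee^{-\sum_x\ell(z_x)}\ge e^{-b}$, the event $\sum_x\ell(z_x)\le b+1$ has probability at least $e^{-b}-e^{-b-1}\ge e^{-b-1}$.

Let $\varepsilon_x$ be i.i.d. standard normal variables independent of $f$. By continuity and comparison of the tails as $z\to\pm\infty$, there is an absolute constant $c_1$ such that
$$
-\log\mathbb P(z+\varepsilon_x>0)\le c_1\big(\ell(z)+\ell(z)^2\big)\quad\text{for all }z\in\mathbb R.
$$
It follows that $\chi_U(f+\varepsilon)>0$ everywhere with probability at least $e^{-b'}$, where $b'=c_2b^2$ and $c_2$ is absolute.

Write $f+\varepsilon=\Phi g$, where $g$ is standard Gaussian in $\mathbb R^{2^k}$ and $\Phi$ is invertible with rows $\Phi_x$. Let $\mathcal S_U$ be the set of unit vectors that are nonnegative combinations of the $\chi_U(x)\Phi_x$. The function $g\mapsto\max_{v\in\mathcal S_U}\langle v,-g\rangle$ is 1-Lipschitz, and it is nonpositive with probability at least $e^{-b'}$. By Gaussian concentration, its mean is at most $\sqrt{2b'}$.

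Take $r=1+\lceil(\sqrt{2b'}+\sqrt{2k})^2\rceil$, and let $W\in\mathbb R^{r\times2^k}$ be standard Gaussian. By Gordon's inequality, $\min_{v\in\mathcal S_U}\|Wv\|$ has mean at least $\sqrt{2k}$. It is 1-Lipschitz in $W$, so it vanishes with probability at most $e^{-k}<2^{-k}$. Some $W$ therefore makes it positive for every $U$.

For this $W$, invertibility of $\Phi$ implies that the convex hull of $\{\chi_U(x)W\Phi_x\}_x$ excludes the origin. Strict separation gives $w_U\in\mathbb R^r$ with $\chi_U(x)\langle W\Phi_x,w_U\rangle>0$ for all $x$. Forster's theorem now yields
$$
2^{k/2}\le r\le2+4c_2b^2+4k,
$$
which proves the claim for all large $k$. ∎
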